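# Exponential Turnpike Theorems with Mass Transfer between Clusters for Dissipative Deterministic Meanfield Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic meanfield optimal control problems with smooth data, a Lipschitz nonlocal drift and an additive control, whose static optimum consists of $k$ point clusters in $\mathbb R^d$. We assume hyperbolicity, uniform controllability, strict dissipativity, and nondegeneracy of the static cost in the cluster masses. When $k\ge3$ and $d\ge2$, we also assume a strict triangle inequality between transition costs. We prove an exponential turnpike theorem for the state, costate and control, with no smallness condition on the initial measure and only a lower bound on the smooth terminal cost. The turnpike is a stationary triple whose cluster masses depend on the horizon $T$ and lie within $O(1/T)$ of the optimal ones. Away from the boundary layers, the $W_2$-distance to the static optimum is thus $O(T^{-1/2})$. This order is attained in an example satisfying the hypotheses of the local turnpike theorem of Bonnet-Weill, Colombo, Shishmintsev and Trélat, which therefore fails as stated. For $k=1$, our assumptions yield its conclusion globally.

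**Keywords:** Meanfield optimal control, exponential turnpike, Wasserstein distance, strict dissipativity, heteroclinic transitions.

**MSC2020:** 49K15, 49N80, 49Q22, 93C25.

## 1 Introduction

An optimal control problem has the exponential turnpike property when its solutions on $[0,T]$ lie within $C(e^{-\alpha t}+e^{-\alpha(T-t)})$ of a steady state. In the nonlinear theory of [TZ15, TZZ18], this steady state solves the static problem, and the estimate comes from hyperbolicity of the Pontryagin system. We consider the meanfield problem

$$
(\mathcal P_{\mathrm E})\quad
\begin{cases}
\displaystyle\min_{(\mu,u)}\ \int_0^T\!\!\int L(\mu_t,x,u(t,x))\,d\mu_t(x)\,dt+\varphi(\mu_T),\\[2mm]
\partial_t\mu_t+\operatorname{div}\big((f(\mu_t,\cdot)+Bu(t,\cdot))\mu_t\big)=0,\qquad \mu_0=\mu^0\in\mathcal P_2(\mathbb R^d),
\end{cases}
$$

where $B$ is a $d\times m$ matrix. The static problem is to minimize $\int L(\mu,x,u(x))\,d\mu$ subject to $f(\mu,\cdot)+Bu=0$ $\mu$-almost everywhere.

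Bonnet-Weill, Colombo, Shishmintsev and Trélat [BCST26, Theorems 4.1 and 4.8] state an exponential estimate in $W_2$ around a stationary triple satisfying Riccati-type hypotheses, called (ET). They require an initial measure close to the stationary one, and a terminal cost with a small Hessian and a gradient nearly matching the stationary costate. Their proof linearizes the optimality system in $L^2$. However, a small perturbation in $L^2$ can move a small fraction of the agents by a large distance, and lifts of smooth functionals need not be twice Fréchet differentiable [BLPR17]. We show that such motions change the turnpike, and we determine how.

**Overview of contributions.** We first observe that (ET) forces the stationary measure to have discrete support (Proposition 3.1). We therefore study stationary measures $\bar\nu$ made of $k$ clusters with masses $\bar w$. When it is hyperbolic, such a measure belongs to a family $\nu^w$ of stationary measures indexed by the masses $w$.

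Our main results are Theorems 4.1 and 4.6. Theorem 4.1 holds under the regularity hypotheses (H) and the finite-dimensional hypotheses (CT), on any time interval on which a locally optimal triple is $W_2$-close to $\bar\nu$. Theorem 4.6 adds controllability and dissipativity of the whole population, together with a lower bound on $\varphi$. It states that every minimizer, from any initial measure, satisfies

$$
W_2(\nu_t,\nu^{w_T})\le C\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big),\qquad |w_T-\bar w|\le C/T, \tag{1.1}
$$

for some masses $w_T$. Here $\nu_t$ is the state-costate measure, and the control obeys the same estimate. The main difficulty is to prove that the mass travelling between clusters decays exponentially, since the linearized system does not see it.

Finally, Proposition 4.8 shows that the order $1/T$ in (1.1) is attained, for initial measures arbitrarily close to the static optimum. This disproves the two theorems of [BCST26] as stated.

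Our hypotheses are not all weaker than theirs. We remove the three smallness conditions and the sign condition on the Schur complement. In exchange, we require a constant control matrix, global derivative bounds, controllability and dissipativity, and two further conditions when there are several clusters.

**Related works.** Gugat, Herty and Segala [GHS23] and Herty and Zhou [HZ24] obtain turnpike estimates for particle systems and their meanfield limits from strict dissipativity. Displacement monotone games are treated in [CM24]. The local theory of [CDB25] and the particle estimates of [WY26] concern problems with diffusion. For first-order games without monotonicity, see [BK24] on long-time limits and [CC19] on heteroclinic connections. We know of no earlier estimate of the form (1.1) with mass transfer between point clusters.

Several ingredients are classical. These are the hyperbolic splitting of [TZ15, TZZ18], the passage from local to global estimates by dissipativity [Tré20], the game interpretation and monotonicity argument of [LL07], and the exchange of trajectory tails from optimal transport and Aubry–Mather theory [Vil09]. The strict triangle inequality comes from the heteroclinic connection problem; see [ZS16].

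**Organization of the paper.** Section 2 sets up the optimality conditions, and Section 3 describes the stationary measures. Section 4 contains the turnpike theorems and the example. The appendix proves that almost every agent solves an individual control problem.

## 2 Preliminaries

**Random variables and calculus.** Let $(\Omega,\mathbb P)$ be a standard atomless probability space, and let $\|\cdot\|$ be the norm of $L^2_{\mathbb P}$. For a given random variable $Y$, the distance $W_q(Y_\sharp\mathbb P,\nu)$ is the infimum of $\|Y-Y'\|_{L^q}$ over all $Y'$ of law $\nu$.

We write $\frac{\delta\Phi}{\delta\mu}(\mu)(x)$ for the linear functional derivative, normalized to vanish at $x=0$, and $\nabla_\mu\Phi=\nabla_x\frac{\delta\Phi}{\delta\mu}$ [CD18, Chapter 5]. If $\nabla_\mu\Phi$ is bounded, then $\Phi$ is $W_1$-Lipschitz. A map is $C^2$ if its first derivatives are differentiable in all their arguments, with jointly continuous derivatives. We also use the following form of [Eke11, Theorem 2].

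**Lemma 2.1 (Surjectivity).** *Let $G$ be a continuous, Gâteaux differentiable map between Banach spaces. Suppose its differential has a right inverse of norm at most $M$ at every point. Then for all $u,y$ there is $u'$ with $G(u')=y$ and $\|u'-u\|\le2M\|y-G(u)\|$.*

**Meanfield optimal control.** We assume the following throughout.

**Hypotheses (H).**

(i) The maps $f,L,\varphi$ are $C^2$ with bounded second derivatives, and $f$ has bounded first derivatives.

(ii) $\nabla_u^2L\ge c\,\mathrm{Id}$ for some $c>0$.

The Lagrangian problem $(\mathcal P_{\mathrm L})$ is to minimize $\int_0^T\mathbb E L(\mu_t,X,u)\,dt+\varphi(\mu_T)$ subject to
$$\dot X=f(\mu_t,X)+Bu,\qquad X(0)=X^0,\qquad \mu_t=X(t)_\sharp\mathbb P.$$
Local minimizers are understood with respect to $u\in L^2([0,T]\times\Omega)$.

Write $z=(x,p)$ and $\zeta=(x,u)$. Let $\hat u(\mu,z)$ solve $\nabla_uL(\mu,x,u)=B^\top p$. This map is $C^1$ and globally Lipschitz, with the distance $W_1$ on measures. For $\nu\in\mathcal P_2(\mathbb R^{2d})$ with first marginal $\mu$, define the *individual cost*

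$$
\ell[\nu](x,u)=L(\mu,x,u)+\int\Big(\tfrac{\delta L}{\delta\mu}\big(\mu,y,\hat u(\mu,y,q)\big)(x)-\big\langle q,\tfrac{\delta f}{\delta\mu}(\mu,y)(x)\big\rangle\Big)d\nu(y,q)+\mathrm{const}.
$$

The constant is chosen so that $\ell[\nu]$ vanishes at a fixed reference point, which will be the point $\bar\zeta_1$ of Section 3. Set

$$
h[\nu](z)=\max_u\big\{\langle p,f(\mu,x)+Bu\rangle-\ell[\nu](x,u)\big\},\qquad F(\nu,z)=\big(\nabla_ph[\nu],-\nabla_xh[\nu]\big)(z).
$$

By (H), the map $F$ is $C^1$. For $\nu$ in a bounded subset of $\mathcal P_2$,

$$
\|\nabla^2\ell[\nu]\|_\infty\le C,\qquad |F(\nu,z)|\le C(1+|z|),\qquad |D_\nu F(\nu,z)(z')|\le C(1+|z|+|z'|). \tag{2.1}
$$

If moreover $\nu'$ is supported in a fixed ball, then

$$
\|\nabla\ell[\nu]-\nabla\ell[\nu']\|_\infty+\|f(\mu,\cdot)-f(\mu',\cdot)\|_{C^1}+\sup_z\frac{|F(\nu,z)-F(\nu',z)|}{1+|z|}\le CW_1(\nu,\nu'). \tag{2.2}
$$

**Proposition 2.2 (Individual optimality).** *Let $(X,u)$ be a local minimizer of $(\mathcal P_{\mathrm L})$. There is a costate $\Psi$ such that $Z=(X,\Psi)$ and $\nu_t=Z(t)_\sharp\mathbb P$ satisfy*

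$$
\dot Z=F(\nu_t,Z),\qquad u=\hat u(\mu_t,Z),\qquad \Psi(T)=-\nabla_\mu\varphi(\mu_T)(X(T)). \tag{2.3}
$$

*Moreover, for almost every $\omega$, the path $(X,u)(\cdot,\omega)$ is a global minimizer of*

$$
\mathcal A(x,u)=\int_0^T\ell[\nu_t](x,u)\,dt+\tfrac{\delta\varphi}{\delta\mu}(\mu_T)(x(T))
$$

*subject to $\dot x=f(\mu_t,x)+Bu$ and $x(0)=X^0(\omega)$.*

The proof is in Appendix A. We call $(X,\Psi,u)$ an *optimal triple*. Its sample paths, outside the exceptional null set, are called *agents*.

By the superposition principle, every Eulerian pair has a Lagrangian realization of equal cost. Conversely, conditioning a Lagrangian control on the state gives an Eulerian pair with the same state laws and no larger cost. Minimizers of $(\mathcal P_{\mathrm E})$ and their state-costate curves $\nu_t$ are therefore realized by optimal triples; see [CLOS22, AK25].

## 3 Stationary measures of the static problem

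A measure $\bar\nu$ is *stationary* if $F(\bar\nu,\cdot)=0$ on its support. This is the first-order system of the static problem.

### 3.1 Hyperbolic stationary measures are discrete

The linearization of (2.3) at $\bar\nu$ acts on $L^2_{\bar\nu}$ by

$$
\xi\longmapsto D_zF(\bar\nu,\cdot)\xi+\int D_\nu F(\bar\nu,\cdot)(z')\xi(z')\,d\bar\nu(z'). \tag{3.1}
$$

Hypotheses (ET) of [BCST26] require both this operator and its multiplication part to have the form
$$\begin{pmatrix}\mathsf A&B\mathsf R^{-1}B^\top\\ \mathsf C^\star\mathsf C&-\mathsf A^\star\end{pmatrix},\qquad \mathsf R=\nabla_u^2L,$$
with $(\mathsf A,B)$ and $(\mathsf A^\star,\mathsf C^\star)$ exponentially stabilizable. By Riccati diagonalization [TZZ18, Lemma 1], both operators are then *hyperbolic*, meaning that their spectra avoid the imaginary axis.

**Proposition 3.1 (Discreteness of the support).** *A stationary measure satisfying (ET) has discrete support. In particular, it is finitely supported if its support is bounded.*

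*Proof.* Multiplication by $D_zF(\bar\nu,\cdot)$ has a bounded inverse. The smallest singular value of this matrix is thus bounded below $\bar\nu$-almost everywhere, and on the whole support by continuity. By the inverse function theorem, each point of the support is an isolated zero of $F(\bar\nu,\cdot)$. ∎

### 3.2 Varying the masses

From now on, fix a stationary measure
$$\bar\nu=\sum_{i=1}^k\bar w_i\delta_{\bar z_i},\qquad \bar z_i=(\bar x_i,\bar p_i),$$
with positive masses and distinct points $\bar x_i$. Let $\bar\mu$ be its first marginal and $\bar\zeta_i=(\bar x_i,\hat u(\bar\mu,\bar z_i))$. Put

$$
M_i=D_zF(\bar\nu,\bar z_i),\qquad K_{ij}=D_\nu F(\bar\nu,\bar z_i)(\bar z_j),\qquad \mathbf M=(\delta_{ij}M_i+\bar w_jK_{ij})_{i,j}.
$$

The matrix $\mathbf M$ represents (3.1). Suppose it is invertible. For probability vectors $w$ near $\bar w$, the implicit function theorem gives stationary measures $\nu^w=\sum_iw_i\delta_{z_i^w}$, with $z_i^w=(x_i^w,p_i^w)$ of class $C^1$ in $w$. Define $\mu^w$ and $\zeta_i^w$ accordingly, and set

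$$
\mathcal E(w)=\sum_iw_iL(\mu^w,\zeta_i^w),\qquad \ell_i(w)=\ell[\nu^w](\zeta_i^w)=-h[\nu^w](z_i^w),\qquad \boldsymbol\ell=(\ell_1,\dots,\ell_k).
$$

The functional $\mathcal H(\nu)=\int\max_u\{\langle p,f+Bu\rangle-L\}\,d\nu$ has linear derivative $h[\nu]$, up to a constant. Since $\mathcal E(w)=-\mathcal H(\nu^w)$ and $\nabla h[\nu^w](z_i^w)=0$, we obtain

$$
D\mathcal E(w)\xi=\langle\boldsymbol\ell(w),\xi\rangle\qquad\text{whenever }\textstyle\sum_i\xi_i=0. \tag{3.2}
$$

In particular, $\mathcal E$ is $C^2$.

## 4 Exponential turnpike theorems

### 4.1 Turnpike in the Lagrangian framework

The *frozen system* is $\dot x=f(\bar\mu,x)+Bu$. The following hypotheses involve only finite-dimensional objects.

**Hypotheses (CT).**

(i) *Hyperbolicity.* The matrices $M_1,\dots,M_k,\mathbf M$ are hyperbolic.

(ii) *Controllability.* There is $C$ such that, for every continuous curve $x$, all solutions of $\dot q=-D_xf(\bar\mu,x(t))^\top q$ satisfy $|q(0)|^2\le C\int_0^1|B^\top q|^2dt$.

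(iii) *Dissipativity.* There is $S\in C^1(\mathbb R^d)$ with $|\nabla S|\le C(1+|x|)$ such that
$$g(x,u)=\ell[\bar\nu](x,u)-\langle\nabla S(x),f(\bar\mu,x)+Bu\rangle$$
vanishes at $\bar\zeta_1,\dots,\bar\zeta_k$, is positive elsewhere, and satisfies $\liminf_{|\zeta|\to\infty}g(\zeta)/|\zeta|^2>0$.

(iv) *Nondegenerate masses.* $D^2\mathcal E(\bar w)$ is positive definite on $\{\sum_i\xi_i=0\}$.

(v) *Direct transitions.* Let $c_{ij}$ be the infimum of $\int g\,dt$ over frozen trajectories from $\bar x_i$ to $\bar x_j$, of any finite duration and with bounded control. Either $d=1$, or $c_{il}<c_{ij}+c_{jl}$ for all pairwise distinct $i,j,l$.

**Theorem 4.1 (Exponential turnpike with mass transfer).** *Under (H) and (CT), there are $\varepsilon,\alpha,C>0$, independent of $T$, $X^0$ and $\varphi$, with the following property. Let $(X,\Psi,u)$ be an optimal triple such that $W_2(\nu_t,\bar\nu)\le\varepsilon$ on an interval $I=[t_-,t_+]\subset[0,T]$. Then there are masses $w_I$ and a random variable $\bar Z_I$ of law $\nu^{w_I}$ such that*

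$$
|w_I-\bar w|\le C/|I|
$$

*and, for all $t\in I$,*

$$
\|Z(t)-\bar Z_I\|+\|u(t)-\hat u(\mu^{w_I},\bar Z_I)\|\le C\big(e^{-\alpha(t-t_-)}+e^{-\alpha(t_+-t)}\big). \tag{4.1}
$$

**Remark 4.2 (On the hypotheses).** Condition (iv) is void for $k=1$, and (v) is void for $k\le2$. Condition (i) follows from (ET), but it does not need a nonnegative Schur complement. For instance, $\dot x=-2x+u$ with $L=\frac12(u^2-x^2)$ satisfies (CT) with $S=x^2$, and violates (ET).

We prepare the proof with three lemmas. Fix a triple and an interval as in the theorem. We may assume $|I|\ge2$, since otherwise $w_I=\bar w$ works. Put $\mathsf d(t)=\operatorname{dist}(t,\partial I)$. Constants are independent of the triple, of $I$, and of $\varepsilon$ once it is small.

A *path* $\zeta=(x,u)$ has $x$ Lipschitz and $u$ bounded. Its *defect* is $\dot x-f(\mu_t,x)-Bu$, and it is *admissible* if the defect vanishes. Its *cost* on $[s,s']$ is
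$$\int_s^{s'}\ell[\nu_t](\zeta)\,dt-S(x(s'))+S(x(s)).$$
Agents minimize this cost among admissible paths with the same end states. For an admissible path the cost equals $\int g_t(\zeta)\,dt$, where $g_t$ is defined like $g$ with $\nu_t$ in place of $\bar\nu$. By (2.2),
$$|g_t-g|\le C\varepsilon(1+|\zeta|).$$

**Lemma 4.3 (Repairing a path).** *On a subinterval of $I$ of length in $[1,2]$, every path lies within $C\|\mathrm{defect}\|_\infty$, in the supremum norm, of an admissible path with the same end states. The same holds for the frozen system.*

*Proof.* By (2.2), inequality (CT)-(ii) persists with $\mu_t$ in place of $\bar\mu$ for small $\varepsilon$. The controllability Gramian then gives a uniformly bounded right inverse for the differential of the endpoint map on $L^\infty$, at every control. By Grönwall's lemma, the given control misses the final state by at most $C\|\mathrm{defect}\|_\infty$. Apply Lemma 2.1 and then Grönwall's lemma again. ∎

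On longer intervals we *repair* a path by applying the lemma on each piece of a subdivision.

**Lemma 4.4 (Behavior of one agent).** *Let $N=|x(t_-)|+|x(t_+)|$.*

*(a) There are $C_0,\lambda>0$ such that every agent satisfies $|z(t)|\le C_0(1+Ne^{-\lambda\mathsf d(t)})$ on $I$.*

*(b) Given $\gamma>0$ and $D_0\ge2$, there are $\rho\in(0,\gamma]$ and $D>D_0$ such that the following holds for small $\varepsilon$. Say that an agent visits $i$ at time $t$ if $|x(t)-\bar x_i|\le\rho$. On an interval where $|z|\le2C_0$, every subinterval of length $D-D_0$ contains a visit. If the agent visits $i$ at two times $s,s'$ of that interval with $2\le s'-s\le D$, then $|z-\bar z_i|\le\gamma$ on $[s,s']$.*

*Proof.* Let $s'-s\ge2$. Consider the path with the constant control of $\bar\zeta_i$ that moves linearly from $x(s)$ to $\bar x_i$ in unit time, rests there, and moves to $x(s')$ in unit time. Repairing it and using optimality gives

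$$
\int_s^{s'}g_t(\zeta)\,dt\le C\big(a+a^2+\varepsilon(s'-s)\big),\qquad a=|x(s)-\bar x_i|+|x(s')-\bar x_i|. \tag{4.2}
$$

Next, put $q=p-\bar p_i$. By (2.3), the quantities $\dot x$, $\dot q+D_xf(\mu_t,x)^\top q$ and $B^\top q$ are all $O(|\zeta-\bar\zeta_i|+\varepsilon)$. Thus (CT)-(ii) gives, on every unit interval $J$,

$$
\sup_J|z-\bar z_i|\le C\big(\|\zeta-\bar\zeta_i\|_{L^2(J)}+\varepsilon\big). \tag{4.3}
$$

(a) Let $G(s)=\int_{I\cap[t-s,t+s]}|\zeta|^2$. Since $g_t\ge c|\zeta|^2-C$, estimate (4.2) yields
$$G(s)\le C\big(G'(s)+s+N^2\mathbf 1_{s\ge\mathsf d(t)}\big)\qquad\text{for a.e. }s\ge2.$$
Multiply by $e^{-s/C}$ and integrate over $[2,\infty)$. As $G$ is bounded, we get $G(2)\le C'(1+N^2e^{-\mathsf d(t)/C})$. Now use (4.3).

(b) In the absence of visits, $g_t\ge c(\rho)>0$ for small $\varepsilon$. Hence (4.2) bounds the length of an interval without visits, which defines $D$.

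Between two visits to $i$ as in the statement, (4.2) gives $\int g(\zeta)\le C(\rho+\varepsilon D)$. Choose $\rho$ small and then $\varepsilon$ small. By (CT)-(iii), the distance from $\zeta$ to $\{\bar\zeta_j\}$ is small in $L^2$ on each unit subinterval. Since $x$ is uniformly Lipschitz, it stays close to $\{\bar x_j\}$, and hence to $\bar x_i$. So $\|\zeta-\bar\zeta_i\|_{L^2(J)}$ is small, and (4.3) concludes. ∎

Decrease $\lambda$ so that all eigenvalues in (CT)-(i) have real part of modulus greater than $3\lambda$. Let $r>0$ be small, with $|\bar x_i-\bar x_j|\ge8r$ for $i\ne j$. Choose smooth cutoffs $0\le\chi_i\le1$, equal to $1$ within distance $2r$ of $\bar z_i$ and vanishing beyond distance $3r$. Define the current masses by
$$w_i(t)=\mathbb E\chi_i(Z(t))\quad(i<k),\qquad w_k=1-\textstyle\sum_{i<k}w_i.$$
The weighted mass in transit and its smoothed version are

$$
b(t)=\mathbb E\Big[(1+|Z(t)|^2)\mathbf 1_{\min_i|Z(t)-\bar z_i|>r}\Big],\qquad
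\beta(t)=e^{-\lambda\mathsf d(t)}+\int_Ie^{-\lambda|t-s|}b(s)\,ds.
$$

Directly from the definitions,

$$
b\le C_r\varepsilon^2,\qquad |w(t)-\bar w|\le C_r\varepsilon,\qquad |\dot w|\le C_rb,\qquad \beta(s)\le e^{\lambda|t-s|}\beta(t). \tag{4.4}
$$

**Lemma 4.5 (The mass in transit controls the error).** *One can fix $r$ so that, for small $\varepsilon$,*

$$
b(t)+|\dot w(t)|+W_1(\nu_t,\nu^{w(t)})\le C\beta(t)\qquad\text{on }I. \tag{4.5}
$$

*Moreover, let $w$ be any value of $w(\cdot)$. If an agent satisfies $|z-\bar z_i|\le r$ on $[s,s']$, then on this interval*

$$
|z(t)-z_i^w|\le C\Big(e^{-2\lambda(t-s)}|z(s)-z_i^w|+e^{-2\lambda(s'-t)}|z(s')-z_i^w|+\sup_{t'\in[s,s']}W_1(\nu_{t'},\nu^w)\Big). \tag{4.6}
$$

*Proof.* Fix $w$ and set
$$Y_i=\chi_i(Z)(Z-z_i^w),\qquad y=\textstyle\sum_i\mathbb E|Y_i|,\qquad a(t)=b(t)+|w(t)-w|.$$

At time $t$, choose in each event $\{|Z-\bar z_j|\le r\}$ a subevent of the largest possible probability not exceeding $w_j$. Let $G$ be their union. Define $Z'=z_j^w$ on the $j$-th subevent, and extend $Z'$ so that its law is $\nu^w$. Then $\mathbb E[(1+|Z|^2)\mathbf 1_{G^c}]\le Ca$, so
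$$W_1(\nu_t,\nu^w)\le y+Ca.$$

Expand $F$ along the segment from $Z'$ to $Z$. We use continuity of its derivatives on $G$, and (2.1) on $G^c$. For $|z-\bar z_i|\le3r$ this gives
$$F(\nu_t,z)=M_i(z-z_i^w)+\sum_jK_{ij}\mathbb EY_j+O\big(\delta|z-z_i^w|+\delta y+a\big),$$
where $\delta$ can be made arbitrarily small by choosing first $r$ and then $\varepsilon$. The terms containing $\nabla\chi_i$ are controlled by $b$, so

$$
\dot Y_i=M_iY_i+\chi_i(Z)\sum_jK_{ij}\mathbb EY_j+R_i,\qquad \mathbb E|R_i|\le C\delta y+C_ra.
$$

Up to an error of the same size, the vector $(\mathbb EY_i)_i$ solves the linear system with matrix $(\delta_{ij}M_i+\bar w_iK_{ij})$. This matrix is conjugate to $\mathbf M$. Integrate stable components forward and unstable components backward, first for the means and then for each $Y_i$. We obtain

$$
y(t)\le Ce^{-3\lambda\mathsf d(t)}+\int_Ie^{-3\lambda|t-s|}\big(C\delta y(s)+C_ra(s)\big)ds,
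$$

with $C$ independent of $r$.

The function $\Gamma(t)=e^{-2\lambda\mathsf d(t)}+\int_Ie^{-2\lambda|t-s|}a(s)\,ds$ satisfies $\Gamma(s)\le e^{2\lambda|t-s|}\Gamma(t)$. Taking the supremum of $y/\Gamma$ therefore gives $y\le C_r\Gamma$ once $\delta$ is small. This fixes $r$. For a given $t$, now choose $w=w(t)$. Since $|\dot w|\le Cb$, we have $\Gamma(t)\le C\beta(t)$, and so $y(t)\le C\beta(t)$.

It remains to bound $b(t)$. Agents at distance in $(r,2r]$ from $\{\bar z_i\}$ contribute at most $Cy(t)$. By (2.1), agents at distance greater than $2r$ remain at distance greater than $r$ for a fixed time, with comparable $1+|Z|^2$. They contribute at most $C\beta(t)$. This proves (4.5).

For (4.6), apply the same splitting and absorption to
$$\dot z=M_i(z-z_i^w)+O\big(\delta|z-z_i^w|+W_1(\nu_t,\nu^w)\big).\qquad∎$$

*Proof of Theorem 4.1.* Steps 1 to 5 prove that $\beta\le Ce^{-\alpha\mathsf d}$. Step 6 deduces the theorem.

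Note that $c_{ij}$ is finite by Lemma 4.3. It is positive for $i\ne j$, because $g\ge c|\dot x|$ along frozen trajectories in a small annulus around $\bar x_i$. Let $\kappa>0$ be a lower bound for these $c_{ij}$ and for the positive numbers among the $c_{ij}+c_{jl}-c_{il}$. Fix frozen trajectories of a common duration $D_0\ge2$ realizing each $c_{ij}$ up to $\kappa/4$.

We choose the remaining parameters in this order:

1. a small $\gamma\le r$, which determines $\rho$ and $D$ in Lemma 4.4;
2. a first upper bound on $\varepsilon$;
3. a large $\Lambda\ge\max\{16D,10/\lambda\}$, and $\alpha=1/\Lambda$;
4. a small $\theta_0>0$;
5. the final value of $\varepsilon$.

In Steps 1 to 5, the constants $C$ do not depend on $\Lambda$ or $\theta_0$.

*Step 1 – Localization.* Let $t^*$ maximize $\beta(t)e^{\alpha\mathsf d(t)}$ over $I$. Put $\theta=\beta(t^*)$ and $\mathsf d^*=\mathsf d(t^*)$. Since $\beta(t_-)\ge1$,

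$$
\theta\ge e^{-\alpha\mathsf d^*},\qquad \beta(t)\le\theta e^{\alpha|t-t^*|}\quad\text{on }I. \tag{4.7}
$$

We assume that $\theta\le\theta_0$ and seek a contradiction. Define

$$
R=\frac2\lambda\log\frac1\theta,\qquad \mathcal I=[t^*-R,t^*+R],\qquad J_n=[t^*-2^{-n}\Lambda,\ t^*+2^{-n}\Lambda].
$$

Let $\mathcal I'$ be the middle half of $\mathcal I$. By (4.7) we have $R\le\mathsf d^*/5$, and $R\ge20\Lambda$ for small $\theta_0$.

Fix $w=w(t^*)$. Write $\eta(t)=W_1(\nu_t,\nu^w)$ and $\beta[J]=\int_J\beta$. By (4.5), $\eta(t)\le C(\beta(t)+|\int_{t^*}^t\beta|)$. Hence (4.4) and (4.7) give, on $\mathcal I$ and for $n\le3$,

$$
\eta\le C\Lambda\theta^{4/5}\le\theta^{3/4},\qquad
\eta(t)\le C\beta[J_n]e^{\lambda\operatorname{dist}(t,J_n)},\qquad
\beta[J_n]\ge c\theta. \tag{4.8}
$$

Call an agent *regular* if $N\le e^{\lambda\mathsf d^*/2}$. By Lemma 4.4(a), regular agents satisfy $|z|\le2C_0$ on $\mathcal I$. Since $\mathbb EN^2\le C$, the others satisfy

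$$
\mathbb E\big[(1+|Z(t)|^2)\mathbf 1_{\text{not regular}}\big]\le Ce^{-\lambda\mathsf d^*}\le C\theta^2\qquad\text{on }\mathcal I. \tag{4.9}
$$

For a regular agent, let $t_0$ be its first visit in $\mathcal I$, and $t_{n+1}$ its first visit at or after $t_n+D_0$. These times are measurable in $\omega$ and have gaps at most $D$. They reach within $D$ of both ends of $\mathcal I$. Label each with the index visited.

If $t_n$ and $t_{n+1}$ have different labels $i,j$, we call $[t_n,t_{n+1}]$ a *jump* $i\to j$, occurring at time $t_n$. The intervals $[t_n,t_{n'}]$ given by maximal runs of one label are *stays*. They may reduce to points. On a stay of positive length with label $i$, Lemma 4.4(b) and (4.6) give

$$
|z(t)-z_i^w|+|\zeta(t)-\zeta_i^w|\le C(\gamma+\varepsilon)e^{-2\lambda\min\{t-t_n,\,t_{n'}-t\}}+C\theta^{3/4}. \tag{4.10}
$$

*Step 2 – An agent that jumps near $t^*$ jumps only once.* Put $\mathsf e=\gamma+D\varepsilon+\theta^{1/4}$. The following three estimates have constants independent of $\gamma$ and $D$.

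- A jump $i\to j$ costs at least $c_{ij}-C\mathsf e$. To see this, move its end states to $\bar x_i,\bar x_j$ over unit intervals, and repair it into a frozen trajectory.
- A portion of length $\Delta$ of a stay at $i$ costs $\Delta\ell_i(w)+O(\mathsf e)$, by (4.8) and (4.10).
- Resting at $\zeta_i^w$ for a time $\Delta\ge1$ within $\mathcal I$ has defect $O(\theta^{3/4})$. After repair it costs $\Delta\ell_i(w)+O(\mathsf e)$.

We take $\mathsf e$ small enough that these errors total less than $\kappa/4$ in each comparison below.

By (2.2), $|\frac d{dt}h[\nu^w](z(t))|\le C\eta(t)$ along a regular agent. Evaluate this nearly conserved quantity at the midpoints of two stays. If they have labels $i,j$ and lengths at least $\Delta>0$, then (4.10) gives

$$
|\ell_i(w)-\ell_j(w)|\le C\big(e^{-\lambda\Delta}+\theta^{1/2}\big). \tag{4.11}
$$

Suppose a regular agent makes consecutive jumps $i\to j\to l$, separated by a stay of length $\Delta$. We claim that

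$$
c_{ij}+c_{jl}\ge c_{il}+\kappa. \tag{4.12}
$$

This is clear if $i=l$, and follows from (CT)-(v) if $d\ge2$.

For $d=1$, it holds unless $\bar x_j$ lies between $\bar x_i$ and $\bar x_l$, since otherwise $c_{il}\le\max\{c_{ij},c_{jl}\}$. To exclude that case, note that a mass at least $\bar w_j/2$ is within $r$ of $\bar z_j$ at time $t^*$. The part of it that reaches distance $2r$ during $\mathcal I$ is at most $C\int_{\mathcal I}b\le CR\theta^{3/4}$. So some agent remains within $2r$ of $\bar z_j$, and our agent must meet it in position. Exchanging their tails preserves the sum of their values of $\mathcal A$, so both new paths are optimal. Optimal controls for $\mathcal A$ are continuous by the maximum principle. The two agents therefore have equal controls when they meet, and equal costates because $B\ne0$. They coincide by uniqueness for $\dot z=F(\nu_t,z)$, which is absurd. This proves (4.12).

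Now replace the two jumps and the stay between them by the fixed connection from $\bar x_i$ to $\bar x_l$. Spend the remaining time resting at $\zeta_i^w$ before it, or at $\zeta_l^w$ after it. Adjust the states at the ends and at the junction, and repair. Since $|\boldsymbol\ell(w)|\le C\varepsilon$, optimality and (4.12) give

$$
\Delta\big(\min\{\ell_i(w),\ell_l(w)\}-\ell_j(w)\big)\ge\kappa/2. \tag{4.13}
$$

Thus $c/\varepsilon\le\Delta\le2R$. Three consecutive jumps are impossible, because (4.13) would give both $\ell_j<\ell_l$ and $\ell_l<\ell_j$.

Suppose there are exactly two jumps, one of them at a time in $\mathcal I'$. Then the first or last stay has length at least $R/4\ge\Delta/8$. By (4.11) and (4.13),
$$\kappa/2\le C\Delta e^{-\lambda\Delta/8}+CR\theta^{1/2},$$
which is false for small $\varepsilon$ and $\theta_0$.

Hence a regular agent with a jump $i\to j$ at a time $\tau\in J_0$ has no other jump in $\mathcal I$. Set $\iota(t)=i$ for $t<\tau$ and $\iota(t)=j$ for $t\ge\tau$. By (4.10) and (4.11), for $t$ within $2\Lambda$ of $\mathcal I'$,

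$$
|\zeta(t)-\zeta^w_{\iota(t)}|\le C\big(e^{-2\lambda|t-\tau|}+\theta^{3/4}\big),\qquad |\ell_i(w)-\ell_j(w)|\le C\theta^{1/2}. \tag{4.14}
$$

*Step 3 – The jumps form no cycle.* Suppose that regular agents $\zeta^1,\dots,\zeta^q$, with $q\le k$, make the jumps $i_1\to i_2,\ \dots,\ i_q\to i_1$ at times in $J_0$. By (4.14), the numbers $\ell_{i_a}(w)$ agree up to $C\theta^{1/2}$. Each of these agents therefore costs at least $R\ell_{i_1}(w)+\kappa-C\mathsf e$ on $\mathcal I'$.

Agent $a$ enters $\mathcal I'$ near $x^w_{i_a}$, and agent $a-1$ leaves it near the same point, with indices taken modulo $q$. Join these two states by a repaired resting path, at cost at most $R\ell_{i_1}(w)+C\mathsf e$. After $\mathcal I'$, let agent $a$ follow agent $a-1$.

In the sum over $a$, the terms outside $\mathcal I'$ and the terms involving $S$ are unchanged. The sum of the values of $\mathcal A$ has thus decreased, contradicting Proposition 2.2.

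The directed graph of jumps in $J_0$ is therefore acyclic. So there is a permutation $\pi$ of $\{1,\dots,k\}$ such that

$$
\pi(j)\ge\pi(i)+1\quad\text{for every jump }i\to j\text{ at a time in }J_0. \tag{4.15}
$$

*Step 4 – Moving a jump in time.* Let $J=J_n$ with $n\le2$. Suppose a regular agent jumps from $i$ to $j$ at $\tau\in J$. We claim that

$$
\int_s^\tau(\ell_i-\ell_j)(w(t))\,dt\le C\beta[J]\qquad\text{for all }s\in J, \tag{4.16}
$$

where the integral is oriented.

Choose a smooth compactly supported $S^w$, bounded in $C^3$ uniformly in $w$, that equals $\langle p_a^w,x\rangle$ near each $\bar x_a$. Set
$$G_t(x,u)=\ell[\nu_t](x,u)-\langle\nabla S^w(x),f(\mu_t,x)+Bu\rangle,$$
and define $G$ in the same way with $\nu^w$. Agents also minimize $\int G_t$ with fixed end states. Stationarity of $\nu^w$ gives
$$G(\zeta_a^w)=\ell_a(w),\qquad \nabla G(\zeta_a^w)=0.$$
By (2.2), $|\nabla(G_t-G)|\le C\eta(t)$ on bounded sets.

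Consider the translate $\zeta'(t)=\zeta(t+\tau-s)$ on $\mathcal I'$. By (4.8), its defect is at most
$$C\big(\eta(t)+\eta(t+\tau-s)\big)\le C\min\big\{\theta^{3/4},\ \beta[J]e^{\lambda|t-s|}\big\}.$$
By (4.14), its end states differ from those of $\zeta$ by $O(\theta^{3/4})$. Correct them on the first and last unit intervals, and repair. Call the result $\zeta''$.

On the segment from $\zeta'(t)$ to $\zeta''(t)$ we have $|\nabla G_t|\le C(e^{-2\lambda|t-s|}+\theta^{3/4})$. The corrections therefore change $\int G_t$ by at most $C\beta[J]+CR\theta^{3/2}\le C\beta[J]$. Optimality of $\zeta$ gives

$$
\int_{\mathcal I'}\big(G_t(\zeta')-G_t(\zeta)\big)dt\ge-C\beta[J]. \tag{4.17}
$$

Split $G_t=G+(G_t-G)$. For the autonomous part, only the ends of the interval contribute. There $G(\zeta)=\ell_\iota(w)+O(\theta^{3/2})$, so
$$\int_{\mathcal I'}\big(G(\zeta')-G(\zeta)\big)dt=(\tau-s)\big(\ell_j(w)-\ell_i(w)\big)+O(\Lambda\theta^{3/2}).$$

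In the part $G_t-G$, replace $\zeta(t)$ by $\zeta^w_{\iota(t)}$ and $\zeta'(t)$ by $\zeta^w_{\iota(t+\tau-s)}$. By (4.8) and (4.14), the error is at most
$$C\int_{\mathcal I'}\eta(t)\big(e^{-2\lambda|t-\tau|}+e^{-2\lambda|t-s|}+\theta^{3/4}\big)dt\le C\beta[J].$$
Thus (4.17) becomes
$$\int_s^\tau\big(G_t(\zeta_i^w)-G_t(\zeta_j^w)\big)dt\le C\beta[J].$$

Finally, for $t\in J$ and each label $a$,
$$G_t(\zeta_a^w)=G_t(\zeta_a^{w(t)})+O(\theta^{3/2})=\ell_a(w(t))+O\big(\beta(t)+\theta^{3/2}\big).$$
The first equality holds because both the displacement and the gradient are $O(\theta^{3/4})$. The second uses (4.5) and the stationarity of $\nu^{w(t)}$. This proves (4.16).

*Step 5 – Monotonicity in the masses.* Let $\mathsf m(J)$ be the probability that an agent is regular and jumps at a time in $J$. For every regular agent, let $\iota(t)$ be the label of $t_{n+1}$ when $t_n\le t<t_{n+1}$. This agrees with Step 2. Put $\iota=1$ for the other agents, and let $v(t)$ be the law of $\iota(t)$, viewed as a probability vector.

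A regular agent with no jump time in $[t-D,t]$ is within $r$ of $\bar z_{\iota(t)}$ at time $t$. Conversely, each jump spends a time at least $c$ at distance greater than $r$ from $\{\bar z_i\}$, so $\mathsf m([t-D,t])\le C\beta(t)$. Together with (4.9) and $\beta\ge\theta e^{-\lambda\Lambda}\ge\theta^2$ on $J_0$, this gives

$$
b(t)+|v(t)-w(t)|\le C\,\mathsf m([t-D,t])+C\theta^2\le C\beta(t)\qquad\text{on }J_0. \tag{4.18}
$$

In particular, (4.16) remains true with $v(t)$ in place of $w(t)$.

Fix $J=J_n$ with $n\le2$, and $t'\in J$. Apply (4.16) with $s=\min J$ if $\tau\le t'$, and with $s=\max J$ otherwise. In both cases,
$$\int_J\big(\ell_{\iota(t)}-\ell_{\iota(t')}\big)(v(t))\,dt\le C\beta[J].$$
The left side vanishes for agents that do not jump in $J$. Taking expectations, and using $\mathsf m(J)\le C\beta[J]$, we get
$$\int_J\big\langle\boldsymbol\ell(v(t)),v(t)-v(t')\big\rangle dt\le C\beta[J]^2.$$

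By (3.2) and (CT)-(iv), $\boldsymbol\ell$ is strongly monotone on probability vectors near $\bar w$. Integrating in $t'$ and symmetrizing yields
$$\iint_{J\times J}|v(t)-v(t')|^2\,dt\,dt'\le C\Lambda\beta[J]^2.$$

If $t<t'$ lie in the two components of $J_n\setminus J_{n+1}$, then (4.15) gives
$$\mathsf m(J_{n+1})\le\mathbb E\big[\pi(\iota(t'))-\pi(\iota(t))\big]\le C|v(t')-v(t)|.$$
Such pairs have measure at least $c\Lambda^2$. Therefore

$$
\mathsf m(J_{n+1})\le C\Lambda^{-1/2}\beta[J_n]. \tag{4.19}
$$

In the other direction, the definition of $\beta$ gives
$$\beta[J_n]\le C\int_{J_n}b+C\beta(\min J_n)+C\beta(\max J_n).$$
By (4.7), $\beta\le e\theta$ on $J_0$. Use $b\le C\theta$ on the first $D$ units of $J_n$, and the first inequality of (4.18) on the rest. As each agent jumps at most once in $J_0$,

$$
\beta[J_n]\le C\big(\mathsf m(J_n)+\theta\big). \tag{4.20}
$$

Start from $\beta[J_0]\le2e\Lambda\theta$ and alternate (4.19) with (4.20). This gives
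$$\beta[J_1]\le C\Lambda^{1/2}\theta,\qquad \beta[J_2]\le C\theta,\qquad \mathsf m(J_3)\le C\Lambda^{-1/2}\theta.$$

By (4.18), it follows that $b\le C\Lambda^{-1/2}\theta+C\theta^2$ on $J_4$. The part of the integral defining $\beta(t^*)$ that lies outside $J_4$ is at most $e^{-\lambda\Lambda/16}(\beta(\min J_4)+\beta(\max J_4))$. Also $e^{-\lambda\mathsf d^*}\le\theta^2$. Hence
$$\theta=\beta(t^*)\le C\big(\Lambda^{-1/2}+e^{-\lambda\Lambda/16}+\theta\big)\theta.$$
For large $\Lambda$ and small $\theta_0$, this is the desired contradiction.

*Step 6 – Conclusion.* We have shown that $\theta>\theta_0$. By (4.4), $\theta\le C\varepsilon^2+e^{-\lambda\mathsf d^*}$. Decreasing $\varepsilon$ thus forces $\mathsf d^*\le C$. By the choice of $t^*$,
$$\beta(t)\le Ce^{-\alpha\mathsf d(t)}\qquad\text{on }I.$$

Let $w_I$ be the value of $w(\cdot)$ at the midpoint of $I$. Then (4.5) gives $W_1(\nu_t,\nu^{w_I})\le Ce^{-\alpha\mathsf d(t)}$. The field $F(\nu^{w_I},\cdot)$ is bounded by a multiple of the distance to the support of $\nu^{w_I}$. With (2.2), this yields $\mathbb E|\dot Z(t)|\le Ce^{-\alpha\mathsf d(t)}$.

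Choose $\bar Z_I$ of law $\nu^{w_I}$ within $Ce^{-\alpha|I|/2}$, in $L^1$, of the value of $Z$ at the midpoint. Integrating in time gives

$$
\mathbb E|Z(t)-\bar Z_I|\le Ce^{-\alpha\mathsf d(t)}. \tag{4.21}
$$

Lemma 4.4(a) and Young's inequality give
$$|Z-\bar Z_I|^2\le C|Z-\bar Z_I|+CN^2e^{-2\lambda\mathsf d}.$$
Since $\hat u$ is Lipschitz, (4.1) follows with rate $\alpha/2$.

It remains to locate $w_I$. Fix $i$ and $j$. By (4.21) and Markov's inequality, some agent satisfies $N\le C$ and $\int_I|z-z_i^{w_I}|\,dt\le C$. Its cost on $I$ is at least $|I|\ell_i(w_I)-C$.

Compare it with the path having the same end states that rests at $\zeta_j^{w_I}$ outside the first and last unit intervals. This path has defect at most $Ce^{-\alpha\mathsf d}$, so after repair it costs at most $|I|\ell_j(w_I)+C$. Thus $|\ell_i(w_I)-\ell_j(w_I)|\le C/|I|$ for all $i,j$. Since $\boldsymbol\ell(\bar w)=0$, strong monotonicity gives
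$$c|w_I-\bar w|^2\le\langle\boldsymbol\ell(w_I),w_I-\bar w\rangle\le C|w_I-\bar w|/|I|.\qquad∎$$

### 4.2 Global turnpike in the Eulerian framework

We now remove the assumption that $\nu_t$ is close to $\bar\nu$. Let $\tilde f(X)=f(X_\sharp\mathbb P,X)$, with Gâteaux differential $D\tilde f$. Introduce the state-control measures
$$\sigma_t=(\mathrm{Id},u(t,\cdot))_\sharp\mu_t,\qquad \sigma^w=\textstyle\sum_iw_i\delta_{\zeta_i^w},\qquad \bar\sigma=\sigma^{\bar w}.$$

**Hypotheses (GT).**

(i) There is $C$ such that, for every continuous curve $X$ in $L^2_{\mathbb P}$, all solutions of $\dot Q=-D\tilde f(X(t))^\star Q$ satisfy $\|Q(0)\|^2\le C\int_0^1\|B^\top Q\|^2dt$.

(ii) Every admissible pair on an interval $[s,s']$ satisfies

$$
\int_s^{s'}\varpi\big(W_2(\sigma_t,\bar\sigma)\big)dt\le\int_s^{s'}\Big(\int L(\mu_t,\cdot)\,d\sigma_t-\mathcal E(\bar w)\Big)dt+\mathcal S(\mu_s)-\mathcal S(\mu_{s'}).
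$$

Here $\mathcal S:\mathcal P_2(\mathbb R^d)\to\mathbb R$ is a fixed function, bounded on bounded sets and continuous at $\bar\mu$. The fixed function $\varpi\ge0$ is continuous, positive on $(0,\infty)$, and satisfies $\liminf_{a\to\infty}\varpi(a)/a^2>0$.

(iii) $\varphi+\mathcal S$ is bounded below.

**Theorem 4.6 (Global exponential turnpike).** *Assume (H), (CT) and (GT). There is $\alpha>0$, and for each $R_0>0$ there is $C>0$, with the following property. If $T\ge2$ and $W_2(\mu^0,\bar\mu)\le R_0$, then for every minimizer of $(\mathcal P_{\mathrm E})$ there are masses $w_T$ with $|w_T-\bar w|\le C/T$ and*

$$
W_2(\nu_t,\nu^{w_T})+W_2(\sigma_t,\sigma^{w_T})\le C\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big)\qquad\text{for a.e. }t\in[0,T]. \tag{4.22}
$$

*Consequently, for all $t\in[0,T]$,*

$$
W_2(\nu_t,\bar\nu)\le C\big(e^{-\alpha t}+e^{-\alpha(T-t)}+T^{-1/2}\big), \tag{4.23}
$$

*and the last term is absent when $k=1$.*

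*Proof.* The endpoint map of the Lagrangian system on $[0,1]$ is Lipschitz and Gâteaux differentiable in $L^2$. By (GT)-(i), its differentials have uniformly bounded right inverses. Apply Lemma 2.1 at the stationary control. It shows that any $\mu$ can be steered to $\bar\mu$, and $\bar\mu$ to $\mu$, in unit time at cost at most

$$
\mathcal E(\bar w)+C\big(W_2(\mu,\bar\mu)+W_2(\mu,\bar\mu)^2\big). \tag{4.24}
$$

Realize the minimizer by an optimal triple, and put $a(t)=W_2(\sigma_t,\bar\sigma)$. We claim that on each unit interval $J\subset[0,T]$,

$$
\sup_{t\in J}W_2(\nu_t,\bar\nu)\le C\|a\|_{L^2(J)}. \tag{4.25}
$$

Let $\bar u$ and $\bar p$ be bounded Lipschitz functions interpolating the stationary controls and costates at the points $\bar x_i$. Then $\|\dot X\|+\|u-\bar u(X)\|\le Ca$. Couple $X$ with a variable $\bar X$ of law $\bar\mu$, nearly optimally at a time where $a$ is at most its mean over $J$. This gives
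$$\sup_J\|X-\bar X\|+\|u-\bar u(\bar X)\|_{L^2(J\times\Omega)}\le C\|a\|_{L^2(J)}.$$
For $Q=\Psi-\bar p(\bar X)$, the optimality system shows that $\dot Q+D\tilde f(X)^\star Q$ and $B^\top Q$ obey the same bound in $L^2(J\times\Omega)$. Now (GT)-(i) gives (4.25).

Compare the minimizer with the pair that reaches $\bar\mu$ at time $1$ and stays there. By (4.24) and (GT)-(ii),(iii),
$$\int_0^T\varpi(a)\,dt\le C(R_0).$$
For every $\delta>0$ we have $a^2\le\delta+C_\delta\varpi(a)$. Hence (4.25) bounds $\nu_t$, and therefore $\sigma_t$, uniformly on $[0,T]$.

Given $\delta'>0$, there is also $T_0=T_0(\delta',R_0)\ge1$ such that, when $T\ge4T_0$, there exist $t_-\le T_0$ and $t_+\ge T-T_0$ with $W_2(\mu_{t_\pm},\bar\mu)\le\delta'$. On $[t_-,t_+]$, compare with the pair that goes to $\bar\mu$, rests there, and goes to $\mu_{t_+}$. By (4.24) and the continuity of $\mathcal S$, the integral $\int_{t_-}^{t_+}\varpi(a)\,dt$ tends to $0$ with $\delta'$, uniformly in $T$.

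For small $\delta'$, estimate (4.25) thus gives $W_2(\nu_t,\bar\nu)\le\varepsilon$ on $[t_-,t_+]$, and Theorem 4.1 applies there. The uniform bound covers the two remaining intervals. It also covers $T\le4T_0$, with $w_T=\bar w$. This proves (4.22).

Finally, $W_2(\nu^w,\bar\nu)^2\le C|w-\bar w|$, which gives (4.23). ∎

**Remark 4.7 (A class of examples).** Conditions (CT)-(ii) and (GT)-(i) hold if $f(\mu,x)=Ax+Bf_0(\mu,x)$, where $(A,B)$ satisfies the Kalman condition and $f_0$ has bounded derivatives. Indeed, the adjoint equation is then that of $(A,B)$, with a source bounded by the observation. This covers all surjective $B$, and second-order models with Lipschitz interaction forces and controlled acceleration. Both conditions persist under perturbations of $f$ with small first derivatives.

Suppose in addition that $f(\bar\mu,\bar x_i)=0$ for all $i$, and that the cost satisfies (H) and has the form

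$$
L=\tfrac12|u|^2+V(x)+\tfrac12\Big|\int\psi\,d(\mu-\bar\mu)\Big|^2.
$$

Here $V\ge c\operatorname{dist}(\cdot,\{\bar x_i\})^2$ vanishes at the $\bar x_i$. The map $\psi$ is bounded, is constant near each $\bar x_i$, and takes affinely independent values there.

Then (CT)-(i)–(iv) and (GT) hold with $\bar p_i=0$ and $S=\mathcal S=0$, for every $\varphi$ bounded below. Hyperbolicity holds because the linearized problems are controllable with positive definite costs. Nondegeneracy follows from $\mathcal E(w)\ge c|w-\bar w|^2$. For dissipativity, project onto the nearest cluster and rebalance the masses. This gives $W_2(\sigma,\bar\sigma)^2\le C(\mathcal J+\sqrt{\mathcal J})$, where $\mathcal J=\int L\,d\sigma$.

### 4.3 The masses must depend on the horizon

Take $d=m=1$, $f=0$, $B=1$, $\varphi=0$ and

$$
L(\mu,x,u)=\tfrac12u^2+V(x)+\tfrac12\Big(\int\psi\,d\mu\Big)^2.
$$

The functions $V$ and $\psi$ are smooth, with $|\psi|\le1$ and $V>0$ on $[-\frac12,\frac12]$. For $|x|\ge\frac12$, they are $V(x)=\frac12(|x|-1)^2$ and $\psi(x)=\operatorname{sign}x$.

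The unique static minimizer is $\bar\mu=\frac12(\delta_{-1}+\delta_1)$, with zero control and costate. By Remark 4.7, Theorem 4.6 applies. Moreover, $K_{ij}=0$ and $M_i=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so (ET) holds with $\mathsf A=0$ and $\mathsf C=1$. The terminal terms in the smallness condition of [BCST26] vanish.

**Proposition 4.8 (Sharpness).** *Let $\mu^0=(\frac12-a)\delta_{-1}+(\frac12+a)\delta_1$, so that $W_2(\mu^0,\bar\mu)=2\sqrt a$. For every sufficiently small $a>0$ and all large $T$, minimizers exist, and each of them satisfies*

$$
|w_T-\bar w|\ge\frac1{64T},\qquad W_2(\mu_{T/2},\bar\mu)\ge\frac1{5\sqrt T}.
$$

*Proof.* Existence follows from the direct method on probability measures on $C([0,T])$.

Put $y(t)=\int\psi\,d\mu_t$. Moving the excess mass in unit time shows that the optimal cost is at most $Ca$. Since $y(0)=2a$ and $|\dot y|\le C\,\mathbb E(V(X)+u^2)$, we have $|y|\le Ca$.

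Up to a function of time, the individual cost is $\frac12u^2+V(x)+y(t)\psi(x)$. An agent that does not move pays at most $\int_0^T|y|$. An agent that reaches $|x|=\frac12$ pays at least
$$\int_{1/2}^1\sqrt{2V}\,dx-\int_0^T|y|=\frac18-\int_0^T|y|.$$
If $\int_0^T|y|<\frac1{16}$, Proposition 2.2 shows that no agent reaches $|x|=\frac12$, and so $y\equiv2a$. For $T\ge1/(32a)$ this is contradictory. Hence $\int_0^T|y|\ge\frac1{16}$.

Let $y_T=\int\psi\,d\mu^{w_T}$. By Theorem 4.6,
$$|y(t)|\le|y_T|+C\min\big\{a,\ e^{-\alpha t}+e^{-\alpha(T-t)}\big\},$$
with constants independent of $a$. Integrating gives, for small $a$,
$$T|y_T|\ge\tfrac1{16}-Ca\log(1/a)\ge\tfrac1{32}.$$
The atoms of $\mu^{w_T}$ are $\pm1$, and their masses differ from $\frac12$ by $|y_T|/2$. Thus $W_2(\mu^{w_T},\bar\mu)^2=2|y_T|\ge1/(16T)$. Now use (4.22). ∎

Since $a$ is arbitrarily small, this contradicts the exponential bounds of [BCST26, Theorems 4.1 and 4.8].

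**Remark 4.9 (A global hypothesis is needed for one cluster too).** Remove the interaction term from this example and take $\bar\mu=\delta_1$. Then (ET) holds, and so does every part of (CT) except (iii). The constant curve $(1-a)\delta_1+a\delta_{-1}$ has zero cost, so it is optimal. It is arbitrarily close to $\bar\mu$ for small $a$, but never approaches it.

## 5 Conclusion and perspectives

Under (H), (CT) and (GT), optimal solutions approach a stationary triple exponentially fast. The positions of its clusters are governed by hyperbolicity. Their masses are set in the boundary layers, where moving an agent has a fixed price, and can miss the static optimum by order $1/T$.

We leave three questions open.

- Can (CT)-(v) be removed when $k\ge3$ and $d\ge2$? Without it, one agent may make several interacting jumps, and Step 2 no longer applies.
- Can controllability be weakened to stabilizability, and can $B$ depend on the state and the measure?
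- What is the optimal exponent $\alpha$ when $k\ge2$?

## Appendix A. Proof of Proposition 2.2

Write $\tilde L(X,u)=\mathbb EL(X_\sharp\mathbb P,X,u)$ and $\tilde\varphi(X)=\varphi(X_\sharp\mathbb P)$. Let $\Psi$ solve the linear equation
$$\dot\Psi=-D\tilde f(X)^\star\Psi+\nabla_X\tilde L(X,u),\qquad \Psi(T)=-\nabla\tilde\varphi(X(T)).$$
The Gâteaux gradient of the cost with respect to the control is $\nabla_uL-B^\top\Psi$. It vanishes at a local minimizer, which gives (2.3).

Fix a bounded deterministic control $u'$. Let $x'$ solve $\dot x'=f(\mu_t,x')+Bu'$ with $x'(0)=X^0$. Suppose that $\mathcal A(x',u')<\mathcal A(X,u)$ with positive probability. Then for some $n$ there are events $E$, of arbitrarily small probability $\delta>0$, on which
$$\sup_t|Z(t)|\le n,\qquad \mathcal A(x',u')\le\mathcal A(X,u)-1/n.$$

Use the control $u'$ on $E$ and $u$ elsewhere, and let $X^\delta$ be the resulting meanfield state. The constants below may depend on $T$, $n$, $u'$ and the minimizer.

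Grönwall's lemma gives $\mathbb E|X^\delta-X|\le C\delta$. A second application shows that
$$\xi=X^\delta-\mathbf 1_Ex'-\mathbf 1_{E^c}X$$
is $O(\delta)$, uniformly in $t$ and $\omega$.

For a function $\Phi$ of the measure, set
$$[\Phi]=\mathbb E\Big[\mathbf 1_E\Big(\tfrac{\delta\Phi}{\delta\mu}(\mu_t)(x')-\tfrac{\delta\Phi}{\delta\mu}(\mu_t)(X)\Big)\Big].$$
If $\Phi$ has bounded second derivatives, the remainder in its linear expansion is $O(W_1^2)$. Hence
$$\Phi(X^\delta_\sharp\mathbb P)=\Phi(\mu_t)+[\Phi]+\mathbb E\langle\nabla_\mu\Phi(\mu_t)(X),\xi\rangle+O(\delta^2).$$

Apply this to $f$ and $L$ with their other arguments held fixed. We obtain
$$\dot\xi=D\tilde f(X)\xi+[f](X)+O(\delta^2+\delta\mathbf 1_E),\qquad \xi(0)=0.$$
Up to $O(\delta^2)$, the change of the meanfield cost is

$$
\int_0^T\mathbb E\Big(\mathbf 1_E\big(L(\mu_t,x',u')-L(\mu_t,X,u)\big)+[L](X,u)+\langle\nabla_X\tilde L,\xi\rangle\Big)dt+[\varphi]+\mathbb E\langle\nabla\tilde\varphi,\xi(T)\rangle.
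$$

By the adjoint equation, the terms containing $\xi$ sum to $-\int_0^T\mathbb E\langle\Psi,[f](X)\rangle\,dt+O(\delta^2)$. By the definition of $\ell[\nu_t]$, the change of cost is therefore
$$\mathbb E\big[\mathbf 1_E\big(\mathcal A(x',u')-\mathcal A(X,u)\big)\big]+O(\delta^2)\le-\delta/n+O(\delta^2).$$

The control has changed by $O(\sqrt\delta)$ in $L^2$, so this contradicts local optimality. To conclude, let $u'$ range over a countable set of bounded controls dense in $L^2(0,T)$. ∎
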